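\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal logged energy-oracle selection from sampled loads:
spectral lower bounds and an iterated-logarithm law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conforming Riesz monitors eventually identify the checkpoint of least energy
error in a finite archive, provided that the load is integrated exactly. We
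determine how well any rule can select among \(K\) checkpoints when the load
of a \(d\)-dimensional diffusion problem is evaluated at only \(n\) points.
For loads of H\"older smoothness \(s\) and adaptive randomized nodes, the
minimax excess energy error has order
\(n^{-s/d-1/2}(\sum_{j\le D}\lambda_j^{-1})^{1/2}\), where \(\lambda_j\) are
the eigenvalues of the operator and \(D=\min\{n,\lfloor\log_2K\rfloor\}\).
The usual factor \(\log K\) of model selection is thus replaced by a constant
in one dimension, by \(\log\log K\) in two, and by \((\log K)^{1-2/d}\) in
higher dimensions. An explicit rule attains this order with an auxiliary space
of dimension \(D\). For bounded loads and independent uniform nodes in two
dimensions, we also find the exact constant. For the Laplacian on a domain of
unit area and \(K\le2^n\), the minimax excess error is asymptotic to
\(\sqrt{\log\log K/(2\pi n)}\) as \(K\to\infty\). Minimizing the sampled Ritz
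functional, or the sampled Riesz monitor at fine resolution, is worse by a
factor of at least \(\sqrt2\).
\end{abstract}

\noindent\textbf{Keywords:} Checkpoint selection; Neural PDE solvers;
Conforming Riesz reconstruction; Monte Carlo quadrature; Minimax lower bounds;
Weyl asymptotics.

\section{Introduction}
\label{sec:introduction}

Training a neural solver produces an archive of admissible approximations
\(u_1,\ldots,u_K\) to the solution \(u^\ast\) of a variational problem. When
the bilinear form \(a\) is symmetric and coercive, the natural measure of a
selected index \(\widehat k\) is its regret in the energy norm,
\[
E_{\widehat k}-E_\ast,
\qquad
E_k:=\|u^\ast-u_k\|_a,
\qquad
E_\ast:=\min_kE_k.
\]
An index attaining \(E_\ast\) is called a logged energy oracle.

Bounja, Laayouni, Achchab and Sakat \cite{BLAS} select by minimizing the Riesz
monitor \(\eta_{m,k}=\|P_m(u^\ast-u_k)\|_a\), where \(P_m\) is the energy
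projection onto a conforming auxiliary space \(V_m\). They prove that
refinement eventually recovers an oracle. If the monitors are evaluated with
uniform error \(\tau_m\), their Corollary~4 gives
\begin{equation}
E_{\widehat k}-E_\ast\le\varepsilon_m+2\tau_m,
\qquad
\varepsilon_m:=\max_k(E_k-\eta_{m,k}).
\label{eq:source}
\end{equation}
They leave the control of quadrature errors open, and they observe that
selection may need less accuracy than the construction of a new solution.

Both points depend on a resource that \eqref{eq:source} does not count: the
number \(n\) of points at which the load is evaluated. We determine the least
worst-case expected regret that this resource permits. Set
\begin{equation}
D:=\min\{n,\lfloor\log_2K\rfloor\},
\qquad
\psi_d(D):=
\begin{cases}
1,&d=1,\\
\sqrt{1+\log D},&d=2,\\
D^{1/2-1/d},&d\ge3.
\end{cases}
\label{eq:D}
\end{equation}
For diffusion problems with loads of smoothness \(s\ge0\), the minimax regret
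over all adaptive randomized rules satisfies
\begin{equation}
\Rcal_s^{\rm ran}(n,K)\asymp n^{-s/d-1/2}\,\psi_d(D),
\qquad n\ge1,\quad K\ge2;
\label{eq:main_order}
\end{equation}
see Corollary~\ref{cor:order}. Selecting among \(K\) checkpoints is therefore
as hard as computing the first \(\log K\) eigenmodes of the solution. For
\(d\ge2\), the cost of a growing archive cannot be removed, but it is much
smaller than a union bound suggests.

For bounded loads and an independent uniform validation set in two
dimensions, Corollary~\ref{cor:constant} gives the exact asymptotics
\begin{equation}
\Rcal^{\rm MC}(n,K)\sim\sqrt2\,\tau,
\qquad
\tau:=\Bigl(\frac{W\log D}{4\pi n}\Bigr)^{1/2},
\qquad
\min\{n,K\}\to\infty.
\label{eq:main_constant}
\end{equation}
Here \(W\) is an explicit integral of the coefficient, equal to \(1\) for the
Laplacian, and \(\tau\) is the sampling error of a Riesz reconstruction on
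\(D\) eigenmodes. This describes how far \eqref{eq:source} can be improved in
this setting. The deficit \(\varepsilon_m\) can be eliminated, and the factor
\(2\) can be lowered to \(\sqrt2\) but no further. A different rule is needed
for this, since monitor minimization does incur the factor \(2\)
(Proposition~\ref{prop:monitor}).

Two bodies of earlier work bear on these results. The first concerns selection
and aggregation of estimators. Under \(L^2\) loss, the optimal remainder in
norm has order \(\sqrt{\log K/n}\); see Tsybakov \cite{Tsybakov} and
Goldenshluger \cite[Theorem~4]{Goldenshluger}. Our explicit rule uses
Goldenshluger's pairwise midpoint comparison. For libraries of PDE surrogates,
Liang and Liu \cite{LiangLiu} show that exact ranking requires precisely the
projection of the solution onto the span of the candidate differences. Their
lower bound concerns exact linear observations rather than sampled data.

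The second concerns solving equations from samples. It includes Bakhvalov's
bounds for quadrature \cite{Bakhvalov}, Heinrich's randomized rates in Sobolev
norms of negative order \cite{Heinrich}, and statistical rates for neural
elliptic solvers \cite{LuEtAl}. The spectral sum behind
\eqref{eq:main_constant} also produces the constants in planar random matching
\cite{AST}.

For bounded loads in two dimensions, a union bound over pairs gives regret
\(O(\sqrt{\log K/n})\), and solving the equation first gives
\(O(\sqrt{\log n/n})\). Formula~\eqref{eq:main_order} replaces \(K\) by
\(\log K\) in the better of these bounds and shows that the result is optimal.
We are not aware of an earlier determination of this order, or of the constant
in \eqref{eq:main_constant}. Borrowed proof techniques are credited where they
are used.

Section~\ref{sec:setting} defines the sampling model.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove \eqref{eq:main_order}.
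Section~\ref{sec:constant} proves \eqref{eq:main_constant} and the lower bound
for the monitor, and Section~\ref{sec:discussion} discusses consequences and
limitations.

\section{Problem setting}
\label{sec:setting}

We fix one diffusion operator and let the archive and the load vary.

\subsection{Variational setting and spectral estimates}

Let \(\Omega\subset\mathbb R^d\) be a bounded Lipschitz domain, normalized so
that \(|\Omega|=1\). Let \(A\) be a continuous, symmetric, positive definite
matrix field on \(\overline\Omega\), and set
\[
V_0:=H_0^1(\Omega),
\qquad
a(u,v):=\int_\Omega A\nabla u\cdot\nabla v\,dx,
\qquad
\|v\|_a^2:=a(v,v).
\]
We write \((\cdot,\cdot)\) and \(\|\cdot\|_2\) for the inner product and norm
of \(L^2(\Omega)\). For a load \(f\), the solution \(u^\ast=Sf\in V_0\)
satisfies \(a(Sf,v)=(f,v)\) for all \(v\in V_0\). Constants denoted by \(c,C\),
or implied by \(\asymp\), never depend on \(n\), \(K\), the archive or the load.

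Let \(\lambda_1\le\lambda_2\le\cdots\) be the Dirichlet eigenvalues, with
\(L^2\)-orthonormal eigenfunctions \(\varphi_j\). Then
\begin{equation}
\|Sf\|_a^2=\sum_{j\ge1}\frac{(f,\varphi_j)^2}{\lambda_j}.
\label{eq:energy}
\end{equation}
We use two classical facts. The first is Weyl's law \cite{BirmanSolomyak}. It
gives \(\lambda_j\asymp j^{2/d}\) and, for \(d=2\),
\[
\frac{j}{\lambda_j}\longrightarrow\frac{W}{4\pi},
\qquad
W:=\int_\Omega(\det A)^{-1/2}\,dx.
\]
Hence
\begin{equation}
T_N:=\sum_{j\le N}\lambda_j^{-1}\asymp\psi_d(N)^2,
\qquad
T_N\sim\frac{W}{4\pi}\log N\quad\text{if }d=2.
\label{eq:trace}
\end{equation}
The second is the heat-kernel bound
\(\sum_je^{-\lambda_jt}\varphi_j(x)^2\le Ct^{-d/2}\) for \(t>0\)
\cite{Davies}. Taking \(t=1/\lambda_N\) yields
\begin{equation}
\sum_{j\le N}\varphi_j(x)^2\le CN,
\qquad x\in\Omega.
\label{eq:pointwise}
\end{equation}

\subsection{Sampled loads and minimax selection regret}

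Let \(\Fcal_0\) be the set of Borel functions on \(\mathbb R^d\) with
\(|f|\le1\). For \(s>0\), let \(\Fcal_s\subset\Fcal_0\) be the unit ball of the
H\"older space \(C^{r,s-r}(\mathbb R^d)\), where \(r=\lceil s\rceil-1\).

An archive is a list of at most \(K\) elements of \(V_0\). A selection rule
knows the archive and the form \(a\) exactly and may perform any measurable
computation. It evaluates \(f\) at no more than \(n\) nodes, which may be
random and may depend on earlier values, and it returns an index
\(\widehat k\). Define
\[
\Rcal_s^{\rm ran}(n,K)
:=
\sup_{\text{archives}}\ \inf_{\text{rules}}\ \sup_{f\in\Fcal_s}
\E\bigl[E_{\widehat k}-E_\ast\bigr].
\]
Restricting to deterministic rules defines \(\Rcal_s^{\rm det}(n,K)\).
Taking \(s=0\) and requiring the nodes \(X_1,\ldots,X_n\) to be independent and
uniform on \(\Omega\) defines \(\Rcal^{\rm MC}(n,K)\). Throughout, \(K\ge2\)
and \(D\) is given by \eqref{eq:D}.

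\begin{remark}[Neural archives]
\label{rem:neural}
Moving each checkpoint by at most \(\delta\) in energy changes every regret by
at most \(2\delta\). The three minimax quantities are therefore unchanged if
archives are restricted to a dense subset of \(V_0\). One such subset consists
of the functions \(gN_\theta\), where \(N_\theta\) is a hyperbolic-tangent
network and \(g\) is a fixed Lipschitz function that is smooth and positive in
\(\Omega\) and vanishes on \(\partial\Omega\). Indeed, for
\(u\in C_c^\infty(\Omega)\), networks approximate \(u/g\) in
\(C^1(\overline\Omega)\) \cite{Hornik}.
\end{remark}

\section{Coarse Riesz reconstruction and sampled selection}
\label{sec:upper}

This section constructs a rule of optimal order. Smooth components of the
checkpoint differences are controlled together through one reconstruction.
The remaining components are small in \(L^2\), so a union bound over them is
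inexpensive.

\subsection{Sampling error of the reconstruction}

Let \(V_m\subset V_0\) have dimension \(N_m\), let \(P_m\) be the
\(a\)-orthogonal projection onto it, and put
\[
\kappa_m:=\sup_{\|v\|_a=1}\|v-P_mv\|_2,
\qquad
\widehat\ell(v):=\frac1n\sum_{i=1}^nf(X_i)v(X_i),
\]
with independent uniform nodes. Define \(\xi_m\in V_m\) by
\(a(\xi_m,v)=\widehat\ell(v)-(f,v)\) for \(v\in V_m\). The monitor assembled
with the sampled load is
\begin{equation}
\widehat\eta_{m,k}:=\|P_m(Sf-u_k)+\xi_m\|_a,
\label{eq:sampled_monitor}
\end{equation}
so \eqref{eq:source} holds with \(\tau_m=\|\xi_m\|_a\).

\begin{lemma}[Sampling error on an auxiliary space]
\label{lem:noise}
For \(f\in\Fcal_0\), one has \(\E\|\xi_m\|_a^2\le T_{N_m}/n\).
\end{lemma}

\begin{proof}
Let \((e_i)\) be an \(a\)-orthonormal basis of \(V_m\). Then
\[
n\,\E\|\xi_m\|_a^2
=n\sum_i\operatorname{Var}\widehat\ell(e_i)
\le\sum_i\|e_i\|_2^2
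=\sum_j\lambda_j^{-1}\bigl\|P_m(\lambda_j^{-1/2}\varphi_j)\bigr\|_a^2.
\]
The squared norms in the last sum lie in \([0,1]\) and add up to \(N_m\).
\end{proof}

\subsection{Selection with an auxiliary space of logarithmic dimension}

Discard repeated checkpoints. For \(k\ne l\), define
\[
v_{kl}:=\frac{u_l-u_k}{\|u_l-u_k\|_a},
\qquad
t_{kl}:=(f,v_{kl})-a\Bigl(\frac{u_k+u_l}2,v_{kl}\Bigr)
=\frac{E_k^2-E_l^2}{2\|u_l-u_k\|_a}.
\]
Set \(q:=2\lfloor\log_2K\rfloor+3\). If \(q\le n\), form \(q\) disjoint groups
of \(\lfloor n/q\rfloor\) nodes, and let \(\widetilde\ell(v)\) be the median of
the group averages of \(fv\); this is the median-of-means estimator
\cite{LugosiMendelson}. If \(q>n\), set \(\widetilde\ell:=0\). With
\(\widehat t_{kk}=t_{kk}=0\), the rule is
\begin{equation}
\widehat t_{kl}:=
\widehat\ell(P_mv_{kl})+\widetilde\ell(v_{kl}-P_mv_{kl})
-a\Bigl(\frac{u_k+u_l}2,v_{kl}\Bigr),
\qquad
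\widehat k\in\argmin_k\max_l\widehat t_{kl}.
\label{eq:rule}
\end{equation}

\begin{proposition}[Regret bound without a projection deficit]
\label{prop:rule}
For every archive and every \(f\in\Fcal_0\), rule \eqref{eq:rule} satisfies
\[
\E\bigl[E_{\widehat k}-E_\ast\bigr]
\le4\sqrt{T_{N_m}/n}+64\,\kappa_m\sqrt{D/n}.
\]
For \(V_m=\operatorname{span}\{\varphi_1,\ldots,\varphi_D\}\), the right-hand
side is at most \(68\sqrt{T_D/n}\).
\end{proposition}

\begin{proof}
Let \(e:=\max_{k,l}|\widehat t_{kl}-t_{kl}|\), and let \(j\) be an oracle.
Since \(t_{jl}\le0\) for all \(l\), minimality gives
\(\widehat t_{\widehat kj}\le e\), and hence \(0\le t_{\widehat kj}\le2e\).
Because \(\|u_{\widehat k}-u_j\|_a\le E_{\widehat k}+E_j\),
\[
E_{\widehat k}-E_j\le2t_{\widehat kj}\le4e.
\]
Moreover, \(e\le\|\xi_m\|_a+e'\), where \(e'\) is the largest error of
\(\widetilde\ell\) on the functions \(v_{kl}-P_mv_{kl}\).

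If \(q>n\), then \(e'\le\kappa_m\). Otherwise each group average has variance
at most \(\beta^2:=2q\kappa_m^2/n\). A median error above \(y\beta\) requires
such an error in at least half of the groups. By Chebyshev's inequality and
\(K^2\le2^q\),
\[
\Prob(e'>y\beta)\le K^2\,2^qy^{-q}\le(4/y)^q,
\qquad y\ge4.
\]
As \(q\ge5\), integration gives \(\E e'\le5\beta\). Since
\(\min\{q,n\}\le5D\), both cases yield \(\E e'\le16\kappa_m\sqrt{D/n}\).
Lemma~\ref{lem:noise} completes the first bound. For the spectral space,
\(\kappa_m^2D=D/\lambda_{D+1}\le T_D\).
\end{proof}

\begin{remark}[Finite element realization]
Eigenfunctions are not needed. Any space with \(N_m\asymp D\) and
\(\kappa_m\le CN_m^{-1/d}\) gives the same order. When the problem is
\(H^2\)-regular, quasi-uniform conforming finite elements have this property
by the Aubin--Nitsche estimate. No saturation assumption is involved.
\end{remark}

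\begin{corollary}[Upper bound for smooth loads]
\label{cor:upper}
For every \(s\ge0\), one has
\(\Rcal_s^{\rm ran}(n,K)\le Cn^{-s/d-1/2}\psi_d(D)\).
\end{corollary}

\begin{proof}
We use the standard control variate \cite{Bakhvalov}. Piecewise polynomial
interpolation at no more than \(n/2\) points of a cube containing \(\Omega\)
gives \(\widetilde f\) with \(|f-\widetilde f|\le\omega:=Cn^{-s/d}\) on
\(\Omega\). For \(s=0\) or small \(n\), take \(\widetilde f=0\). Apply
Proposition~\ref{prop:rule}, with \(\lceil n/2\rceil\) nodes, to the load
\((f-\widetilde f)/\omega\) and the archive \((u_k-S\widetilde f)/\omega\).
Then use \eqref{eq:trace}.
\end{proof}

This procedure does not compute \(S\widetilde f\), which enters
\eqref{eq:rule} only through \(a(S\widetilde f,v)=(\widetilde f,v)\).

\section{Lower bounds for adaptive sampling}
\label{sec:lower}

We now show that no choice of nodes improves this order. The archive encodes
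about \(D\) binary decisions, distributed over dyadic scales. The testing step
uses Assouad's method in the adaptive form of \cite{ACD}.

\subsection{A multiscale archive}

\begin{proposition}[Lower bound for all randomized rules]
\label{prop:lower}
For every \(s\ge0\), one has
\(\Rcal_s^{\rm ran}(n,K)\ge cn^{-s/d-1/2}\psi_d(D)\).
\end{proposition}

\begin{proof}
Translation and dilation change only the constants. We may therefore drop the
normalization \(|\Omega|=1\) and assume \(Q:=[0,1]^d\subset\Omega\). Set
\(\rho:=\sup_{f\in\Fcal_0}\|Sf\|_a\).

\emph{Step 1: the archive.}
Let \(I\ge0\) be maximal with \(\sum_{i=0}^I2^{di}\le D\). Let \(\mathcal B\)
consist of the dyadic subcubes \(B\) of \(Q\) with side \(2^{-i(B)}\) and
\(i(B)\le I\). Then \(2^{dI}\asymp D\), so
\[
\Sigma:=\sum_{B\in\mathcal B}4^{-i(B)}
=\sum_{i=0}^I2^{(d-2)i}\asymp\psi_d(D)^2.
\]
Let \(H:=\operatorname{sign}(x_1-\frac12)\mathbf 1_Q\), and fix
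\(v\in C_c^\infty((0,1)^d)\) with \(\|v-H\|_2\le1/16\). Let \(H_B\) and \(v_B\)
be their copies on \(B\), scaled to preserve \(L^2\) norms. The \(H_B\) are
orthonormal. For \(\sigma\in\{\pm1\}^{\mathcal B}\), put
\[
w_\sigma:=\sum_{i=0}^I4^{-i}Y_i,
\qquad
Y_i:=\sum_{i(B)=i}\sigma_Bv_B.
\]
The supports within each level are disjoint. For \(i\le j\), integration by
parts therefore gives
\[
4^{-i-j}|(\nabla Y_i,\nabla Y_j)|
\le4^{-i-j}\|\Delta Y_i\|_2\|Y_j\|_2
\le C\,2^{i-j}\,2^{(d/2-1)i}\,2^{(d/2-1)j}.
\]
Summation yields \(\|w_\sigma\|_a^2\le C_0\Sigma\), with \(C_0\) independent of
\(\sigma\) and \(I\). Fix \(p\in C_c^\infty(\Omega\setminus Q)\) with
\(\|p\|_a=1\). The archive consists of
\[
u_\sigma:=\rho\bigl((C_0\Sigma)^{-1/2}w_\sigma+\beta_\sigma p\bigr),
\]
where \(\beta_\sigma\ge0\) is chosen so that \(\|u_\sigma\|_a=\rho\). It has at
most \(2^D\le K\) elements.

If \(f\in\Fcal_0\) is supported in \(Q\), then \(E_\sigma\le2\rho\) and
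\[
E_\sigma^2=\|Sf\|_a^2+\rho^2-2\rho(C_0\Sigma)^{-1/2}(f,w_\sigma).
\]
An oracle thus matches the sign of every \((f,v_B)\). For any output
\(\widehat\sigma\),
\begin{equation}
E_{\widehat\sigma}-E_\ast
\ge\frac{E_{\widehat\sigma}^2-E_\ast^2}{4\rho}
=(C_0\Sigma)^{-1/2}\sum_{B\in\mathcal B}4^{-i(B)}
\bigl(-\widehat\sigma_B(f,v_B)\bigr)_+.
\label{eq:signs}
\end{equation}

\emph{Step 2: a random load.}
Choose \(\sigma\) uniformly and set
\[
g_\sigma:=\alpha\sum_{B\in\mathcal B}\sigma_BH_B,
\qquad
\alpha:=\frac1{8\sqrt n}.
\]
Since \(2^{dI}\le n\), we have
\(|g_\sigma|\le\alpha\sum_{i\le I}2^{di/2}\le\frac12\). Divide \(Q\) into \(M\)
equal dyadic cells, with \(2^{16}n\le M\le2^{16+d}n\). Every \(H_B\) is constant
on each cell. Given \(\sigma\), let \(\zeta\) take independent values \(\pm1\)
on the cells, with mean \(g_\sigma\).

Fix \(\chi\in C_c^\infty((0,1)^d)\) with \(0\le\chi\le1\) and
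\(\int\chi=\frac12\). Let \(\chi_M\) consist of one copy of \(\chi\), of
unchanged height, on each cell. Then
\[
f:=\omega\,\zeta\chi_M\in\Fcal_s,
\qquad
\omega:=cM^{-s/d},
\]
if \(c\) is small enough. Let \(Gw\) be the cellwise mean of \(\chi_Mw\). The
map \(G\) is an \(L^2\) contraction, \(GH_B=\frac12H_B\), and
\((f,w)=\omega(\zeta,Gw)\). Consequently,
\[
\frac{(f,v_B)}\omega=\frac{\alpha\sigma_B}2+r_B,
\qquad
r_B:=(g_\sigma,G(v_B-H_B))+(\zeta-g_\sigma,Gv_B).
\]
The two terms of \(r_B\) are uncorrelated. Bessel's inequality bounds the
second moment of the first by \(\alpha^2/256\). Independence of the cells
bounds that of the second by \(\|v_B\|_2^2/M\le4/M\le\alpha^2/256\). Hence
\begin{equation}
\Prob(|r_B|>\alpha/4)\le\tfrac18.
\label{eq:remainder}
\end{equation}

\emph{Step 3: testing the signs.}
Fix the internal randomness of the rule. At each node in \(Q\), reveal the
value of \(\zeta\) on its cell; this determines the value of \(f\). Let
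\(\Prob_\sigma\) be the law of the answers, let \(\sigma^B\) be \(\sigma\) with
its \(B\)-th sign reversed, and let \(n_B\) count the visited cells in \(B\).

The relative entropy between two signs with means
\(x,y\in[-\frac12,\frac12]\) is at most \(\frac43(x-y)^2\). The chain rule gives
\[
\operatorname{KL}(\Prob_\sigma\,\|\,\Prob_{\sigma^B})
\le\frac43\bigl(2\alpha2^{di(B)/2}\bigr)^2\,\E_\sigma n_B
=\frac{2^{di(B)}}{12n}\,\E_\sigma n_B.
\]
Within a level, the \(n_B\) add up to at most \(n\). The average of these
entropies over a level is therefore at most \(1/12\). By the inequalities of
Pinsker and Jensen, the average total variation distance is at most
\(1/\sqrt{24}<1/4\). Pairing \(\sigma\) with \(\sigma^B\) now gives
\[
2^{-di}\sum_{i(B)=i}\Prob(\widehat\sigma_B\ne\sigma_B)
\ge\tfrac12\bigl(1-\tfrac14\bigr)=\tfrac38.
\]
By \eqref{eq:remainder}, the event
\(\{\widehat\sigma_B\ne\sigma_B,\ |r_B|\le\alpha/4\}\) has average probability
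at least \(1/4\) on each level. On this event,
\(-\widehat\sigma_B(f,v_B)\ge\omega\alpha/4\). Substitution in
\eqref{eq:signs} yields
\[
\E\bigl[E_{\widehat\sigma}-E_\ast\bigr]
\ge\frac{\omega\alpha}{16}\Bigl(\frac{\Sigma}{C_0}\Bigr)^{1/2}
\ge cn^{-s/d-1/2}\psi_d(D).
\]
Averaging over the internal randomness preserves this bound, and the supremum
over loads is at least their average.
\end{proof}

\subsection{Selection compared with solution}

Let \(e_s(n)\) be the least worst-case expected energy error over \(\Fcal_s\)
of a randomized method that uses \(n\) load values and may return any element
of \(V_0\).

\begin{corollary}[Optimal orders]
\label{cor:order}
For every \(s\ge0\), uniformly in \(n\ge1\) and \(K\ge2\),
\[
\Rcal_s^{\rm ran}(n,K)\asymp n^{-s/d-1/2}\psi_d(D),
\qquad
e_s(n)\asymp n^{-s/d-1/2}\psi_d(n),
\qquad
\Rcal_s^{\rm det}(n,K)\asymp n^{-s/d}.
\]
\end{corollary}

\begin{proof}
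The first relation combines Corollary~\ref{cor:upper} and
Proposition~\ref{prop:lower}.

Selecting the checkpoint nearest to an approximation \(\widetilde u\) has
regret at most \(2\|Sf-\widetilde u\|_a\). Thus
\(2e_s(n)\ge\Rcal_s^{\rm ran}(n,2^n)\). For \(f\in\Fcal_0\), the Galerkin
solution with load \(\widehat\ell\) on the first \(n\) eigenfunctions has mean
square error at most \(T_n/n+\lambda_{n+1}^{-1}\le2T_n/n\). Subtracting the
interpolant \(\widetilde f\) first gives the upper bound on \(e_s(n)\).

Taking \(\widetilde u=S\widetilde f\) gives the deterministic upper bound. For
the lower bound, use the notation of the preceding proof, now with
\(2n\le M\le2^{d+1}n\). Take the archive \(\{u,-u\}\), where \(u\) is a positive
constant on \(Q\) and \(\|u\|_a=\rho\). Run the rule on the zero load. Let
\(f\) equal \(\omega\chi_M\) on the unvisited cells and zero elsewhere. The
rule gives the same output for \(f\) and \(-f\). For one of them, its regret is
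at least \((f,u)/\rho\ge cn^{-s/d}\).
\end{proof}

The last two relations are included for comparison. The powers of \(n\) in
them belong to the classical theory \cite{Bakhvalov,Heinrich}.

\section{The exact constant in two dimensions}
\label{sec:constant}

This section treats \(\Rcal^{\rm MC}\). We first prove an upper bound with
leading constant \(\sqrt2\), then construct a matching archive, and finally
compare the optimum with monitor minimization.

\subsection{An upper bound from the entropy of the oracle}

The identity of the oracle carries at most \(\log K\) units of information.
At some stage of the sampling, revealing it can therefore change the
prediction of the load only slightly. This idea is adapted from Russo and Van
Roy \cite{RussoVanRoy}; its combination with minimax duality appears in
\cite{BDKP}.

\begin{proposition}[Upper bound with leading constant \(\sqrt2\)]
\label{prop:entropy}
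In every dimension, for all integers \(1\le n_0<n\),
\begin{equation}
\Rcal^{\rm MC}(n,K)
\le
\Bigl(\frac{2T_D}{n_0}+\frac{24D}{(n-n_0)\lambda_D}\Bigr)^{1/2}
+\frac1{\sqrt{\lambda_1n_0}}.
\label{eq:entropy_bound}
\end{equation}
\end{proposition}

\begin{proof}
Fix an archive, and write \(\dist(v):=\min_k\|v-u_k\|_a\). We use twice the
inequality
\begin{equation}
\sqrt{q^2+z}-\sqrt{p^2+z}\le q-p,
\qquad 0\le p\le q,\quad z\ge0.
\label{eq:elementary}
\end{equation}
Let \(w\) be the energy projection of \(Sf\) onto the affine hull of the
archive. By Pythagoras' identity and \eqref{eq:elementary},
\begin{equation}
E_k-E_\ast\le\|w-u_k\|_a-\dist(w).
\label{eq:hull}
\end{equation}

\emph{Step 1: reduction to a prior.}
The rule draws independent signs \(Y_i\) with means \(f(X_i)\), and uses only
the pairs \(O_i:=(X_i,Y_i)\). Each pair has density \((1+yf(x))/2\) on
\(\Omega\times\{\pm1\}\). Randomized rules based on these pairs are measurable
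maps into a finite probability simplex. They form a convex, weak-\(\ast\)
compact subset of an \(L^\infty\) space, on which the expected regret for each
\(f\) is affine and continuous.

It suffices to attain \eqref{eq:entropy_bound} on average under each finitely
supported prior on \(\Fcal_0\). Indeed, Sion's minimax theorem \cite{Sion} then
gives one rule for every finite set of loads, and compactness gives one rule
for all loads. Fix such a prior, and let \(\Ocal_t\) be the
\(\sigma\)-algebra generated by \(O_1,\ldots,O_t\). Comparison with the
estimator \(t^{-1}\sum_{i\le t}Y_iv(X_i)\) gives
\begin{equation}
\E\operatorname{Var}\bigl((f,v)\mid\Ocal_t\bigr)\le\|v\|_2^2/n_0,
\qquad t\ge n_0.
\label{eq:posterior}
\end{equation}

\emph{Step 2: a label of small entropy.}
Set \(h:=(\lambda_1n_0)^{-1/2}\). Let \(J\) be the first index with
\(\|w-u_J\|_a=\dist(w)\), and define
\[
N:=\lfloor\dist(w)/h\rfloor,
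\qquad
Z:=(J,N).
\]
Up to known constants, \(w\) has at most \(K-1\) coordinates \((f,e_i)\), where
the \(e_i\) are \(a\)-orthonormal and hence \(\|e_i\|_2^2\le1/\lambda_1\). By
\eqref{eq:posterior}, \(w_0:=\E[w\mid\Ocal_{n_0}]\) satisfies
\(\E\|w-w_0\|_a^2\le(K-1)h^2\). Thus \(N_0:=\lfloor\dist(w_0)/h\rfloor\)
satisfies \(\E(N-N_0)^2\le2K\). Since \(\sum_{j\in\mathbb Z}(1+j^2)^{-1}<4\),
the inequalities of Gibbs and Jensen bound the conditional entropy by
\[
H(Z\mid\Ocal_{n_0})
\le\log K+\E\log\bigl(4+4(N-N_0)^2\bigr)
\le\log(10K^2)\le6\lfloor\log_2K\rfloor.
\]

\emph{Step 3: a time at which the label matters little.}
Put \(g_t:=\E[f\mid\Ocal_t]\) and \(g_t':=\E[f\mid\Ocal_t,Z]\). The
corresponding conditional densities of \(O_{t+1}\) are \((1+yg_t(x))/2\) and
\((1+yg_t'(x))/2\). Pinsker's inequality at each \(x\) and the chain rule for
mutual information give
\[
\frac12\sum_{t=n_0}^{n-1}\E\|g_t'-g_t\|_2^2
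\le\sum_{t=n_0}^{n-1}I(Z;O_{t+1}\mid\Ocal_t)
\le6\lfloor\log_2K\rfloor.
\]
Each expectation on the left is also at most \(1\). Hence some deterministic
\(t\in[n_0,n)\) satisfies \(\E\|g_t'-g_t\|_2^2\le12D/(n-n_0)\). For this \(t\),
set
\[
\bar w:=\E[w\mid\Ocal_t],
\qquad
\bar w':=\E[w\mid\Ocal_t,Z].
\]
The difference \(\bar w'-\bar w\) is an energy projection of \(S(g_t'-g_t)\).
Moreover, \(\E(g_t'-g_t,\varphi_j)^2\le1/n_0\) by \eqref{eq:posterior}.
Splitting \eqref{eq:energy} at \(j=D\) gives
\begin{equation}
\E\|\bar w'-\bar w\|_a^2
\le\frac{T_D}{n_0}+\frac{12D}{(n-n_0)\lambda_D}.
\label{eq:shift}
\end{equation}

\emph{Step 4: selection.}
Choose \(u_{\widehat k}\) nearest to \(\bar w\). Set
\[
p:=\dist(\bar w'),
\qquad
q:=\|\bar w'-u_{\widehat k}\|_a,
\qquad
z:=\E\bigl[\|w-\bar w'\|_a^2\mid\Ocal_t,Z\bigr].
\]
Given \((\Ocal_t,Z)\), the mean of \(\|w-u_{\widehat k}\|_a\) is at most
\(\sqrt{q^2+z}\). Since \(Z\) determines both \(J\) and \(N\),
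\[
\dist(w)+h\ge(N+1)h
\ge\E\bigl[\|w-u_J\|_a^2\mid\Ocal_t,Z\bigr]^{1/2}
\ge\sqrt{p^2+z}.
\]
By \eqref{eq:hull} and \eqref{eq:elementary}, the average regret is at most
\(\E[q-p]+h\).

Now condition on \(\Ocal_t\) alone. Write \(r:=\dist(\bar w)\) and
\(\gamma^2:=\E[\|\bar w'-\bar w\|_a^2\mid\Ocal_t]\). The difference
\(\bar w'-\bar w\) has conditional mean zero, and \(\dist\) is nonnegative and
\(1\)-Lipschitz. Therefore
\[
\E[q-p\mid\Ocal_t]\le\sqrt{r^2+\gamma^2}-(r-\gamma)_+\le\sqrt2\,\gamma.
\]
Taking expectations and using \eqref{eq:shift} proves the claim.
\end{proof}

\subsection{A matching archive}

A rule must return a checkpoint, and cannot return an average of checkpoints.
To exploit this, we use a point set that is slightly too dense for the true
point to be identified, yet too sparse to contain a point near the center of
the plausible candidates. The construction is a random code just above the
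critical density of Poltyrev \cite{Poltyrev}.

\begin{lemma}[A Gaussian configuration that doubles the squared error]
\label{lem:gaussian}
For every \(\delta\in(0,1)\), there exist \(b,N\) and points
\(c_1,\ldots,c_N\in\mathbb R^b\), with sum zero, having the following property.
If \(l\) is uniform on \(\{1,\ldots,N\}\) and \(G\) is an independent standard
Gaussian vector, then every index \(\widehat l\) computed from \(Y=c_l+G\)
satisfies
\[
\Prob\bigl(|c_{\widehat l}-c_l|^2\le(2-\delta)b\bigr)\le\delta.
\]
\end{lemma}

\begin{proof}
Set \(\gamma:=\delta^2/24\) and \(r:=(1-2\gamma)\sqrt b\), and let
\(b\to\infty\). The volume \(\omega\) of a ball of radius \((1-\gamma)\sqrt b\)
is at most \((2\pi e)^{b/2}(1-\gamma)^b\). Draw
\(N:=\lfloor b^{2b}/\omega\rfloor\) independent uniform points in
\([0,b^2]^b\).

With probability tending to one, every ball of radius \(r\) contains fewer
than \(b^2\) points. To see this, project its center onto the cube and round
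it down to \(\gamma\mathbb Z^b\). It then suffices to consider at most
\((1+b^2/\gamma)^b\) balls of radius \((1-\gamma)\sqrt b\). Each of these
contains \(b^2\) or more points with probability at most
\(\binom N{b^2}N^{-b^2}\le1/(b^2)!\), and a union bound applies.

Let \(\mathcal G\) be the event that \(\bigl||G|^2-b\bigr|\le\gamma b\) and
\(|Y-c_k|\ge r\) for every \(k\). The first condition has probability tending
to one and implies the second for \(k=l\). Averaged over configurations, the
second fails for some \(k\ne l\) with probability at most
\(((1-2\gamma)/(1-\gamma))^b\). We may thus fix configurations that have the
preceding ball property and satisfy \(\Prob(\mathcal G)\to1\).

It suffices to consider deterministic maps \(\widehat l(Y)\). Suppose that
\(\mathcal G\) holds and \(|c_{\widehat l}-c_l|^2\le(2-\delta)b\). With
\(t:=\delta/2\),
\[
\begin{aligned}
\bigl|c_l-(1-t)Y-tc_{\widehat l}\bigr|^2
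&=(1-t)|c_l-Y|^2+t|c_l-c_{\widehat l}|^2-t(1-t)|Y-c_{\widehat l}|^2\\
&\le(1-\delta^2/4+2\gamma)\,b\le r^2.
\end{aligned}
\]
For each value of \(Y\), this leaves fewer than \(b^2\) possible indices \(l\).
On \(\mathcal G\), the vector \(Y\) lies in a cube of side \(b^2+4\sqrt b\), and
the Gaussian density at \(G\) is at most \((2\pi)^{-b/2}e^{-(1-\gamma)b/2}\).
The probability of success together with \(\mathcal G\) is therefore at most
\[
\frac{b^2}N(b^2+4\sqrt b)^b(2\pi)^{-b/2}e^{-(1-\gamma)b/2}
\le2b^2(1+4b^{-3/2})^be^{-\gamma b/2}\longrightarrow0.
\]
Take \(b\) large and translate the points to have sum zero.
\end{proof}

We place one copy of this configuration in each consecutive block of
eigenfunctions.

\begin{proposition}[Lower bound with leading constant \(\sqrt2\)]
\label{prop:sharp_lower}
Let \(d=2\). As \(\min\{n,K\}\to\infty\),
\[
\Rcal^{\rm MC}(n,K)\ge(1-o(1))\sqrt{2T_D/n}.
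\]
\end{proposition}

\begin{proof}
Fix \(\delta\in(0,\frac12)\) and a configuration from
Lemma~\ref{lem:gaussian}. Constants in this proof may depend on it. Set
\(L:=\lfloor D/(b\log^2D)\rfloor\). For large \(D\),
\[
N^L\le K,
\qquad
bL\le n/\log^2n,
\qquad
\log L\sim\log D.
\]
Write \(\Phi_\nu:=(\varphi_{(\nu-1)b+1},\ldots,\varphi_{\nu b})\). For
\(k\in\{1,\ldots,N\}^L\), define
\[
g_k:=n^{-1/2}\sum_{\nu=1}^Lc_{k_\nu}\cdot\Phi_\nu,
\qquad
u_k:=Sg_k.
\]
These functions form the archive. Choose \(k\) uniformly. By
\eqref{eq:pointwise},
\begin{equation}
n^{-1}\sum_{\nu=1}^L|\Phi_\nu(x)|^2\le C/\log^2n.
\label{eq:small}
\end{equation}
Hoeffding's inequality then gives, for every \(x\in\Omega\) and \(y>0\),
\begin{equation}
\Prob(|g_k(x)|>y)\le2\exp(-cy^2\log^2n).
\label{eq:hoeffding}
\end{equation}
The same bound holds if one block is omitted. Let \(\bar g_k\) be the
truncation of \(g_k\) to \([-1,1]\). Integration of \eqref{eq:hoeffding} gives
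\(\E\|S(g_k-\bar g_k)\|_a=o(1/n)\).

\emph{Step 1: one block under noisy observation.}
Suppose first that we observe independent pairs \((X_i,Y_i)\), where \(Y_i\) is
a sign with conditional mean \(\bar g_k(X_i)\). We claim that, for large \(D\),
every estimator \(\widehat k\) satisfies
\begin{equation}
\Prob\bigl(|c_{\widehat k_\nu}-c_{k_\nu}|^2\le(2-\delta)b\bigr)\le2\delta,
\qquad 1\le\nu\le L.
\label{eq:block}
\end{equation}

Reveal all indices except \(k_\nu\), and let \(g^\circ\) be their contribution
to \(g_k\). Set \(U:=\{x\in\Omega:|g^\circ(x)|\le(\log n)^{-1/4}\}\). By
\eqref{eq:hoeffding} and Markov's inequality, \(|\Omega\setminus U|\le n^{-2}\)
with probability \(1-o(1)\), uniformly in \(\nu\). Condition on such a
\(g^\circ\). By \eqref{eq:small}, truncation is inactive on \(U\). Replacing
the mean \(\bar g_k\) by \(g_k\mathbf 1_U\) thus changes the law of the
observations by at most \(1/n\) in total variation.

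Take as reference the law with mean \(g^\circ\mathbf 1_U\). The likelihood
ratio for \(k_\nu=l\) is
\[
\Lambda_l=\prod_{i=1}^n\bigl(1+n^{-1/2}c_l\cdot V_i\bigr),
\qquad
V_i:=\frac{Y_i\,(\Phi_\nu\mathbf 1_U)(X_i)}{1+Y_i\,(g^\circ\mathbf 1_U)(X_i)}.
\]
Under the reference law, the \(V_i\) are independent and centered. By
\eqref{eq:small} and the orthonormality of the eigenfunctions,
\[
n^{-1/2}|V_i|\le\frac C{\log n},
\qquad
\E V_iV_i^\top
=\int_U\frac{\Phi_\nu\Phi_\nu^\top}{1-(g^\circ)^2}\,dx
\longrightarrow I_b.
\]
Lindeberg's theorem shows that \(n^{-1/2}\sum_iV_i\) converges in law to a
standard Gaussian vector \(G\). Also,
\(n^{-1}\sum_i(c_l\cdot V_i)^2\to|c_l|^2\) in probability, since its variance is
\(O(\log^{-2}n)\). Expanding the logarithm, we find that \((\Lambda_l)_l\)
converges in law to \((\exp(c_l\cdot G-|c_l|^2/2))_l\). The second moments
\(\E\Lambda_l^2=(1+n^{-1}\E(c_l\cdot V_1)^2)^n\) are bounded. Consequently, the
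optimal success probability
\[
\frac1N\,\E\max_{l'}\sum_{l:\,|c_l-c_{l'}|^2\le(2-\delta)b}\Lambda_l
\]
converges to its Gaussian counterpart, which is at most \(\delta\) by
Lemma~\ref{lem:gaussian}. This argument applies along every sequence of
admissible \((n,K,\nu,g^\circ)\) with \(D\to\infty\). The convergence is
therefore uniform, and \eqref{eq:block} follows.

\emph{Step 2: summation over blocks.}
Weyl's law gives \(T':=\sum_{\nu\le L}b/\lambda_{\nu b}\sim T_D\). Let
\(F\in[0,1]\) be the fraction of this sum carried by the blocks with
\(|c_{\widehat k_\nu}-c_{k_\nu}|^2>(2-\delta)b\). By \eqref{eq:energy},
\(\|u_{\widehat k}-u_k\|_a^2\ge(2-\delta)FT'/n\). Since
\(\E\sqrt F\ge\E F\ge1-2\delta\),
\begin{equation}
\E\|u_{\widehat k}-u_k\|_a\ge(1-2\delta)\sqrt{(2-\delta)T'/n}.
\label{eq:noisy_loss}
\end{equation}

\emph{Step 3: removal of the observation noise.}
Keep \(n\) and \(K\) fixed, and partition \(\Omega\) by a square grid of mesh
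\(h\). Let \(\bar g_k^h\) be the cellwise mean of \(\bar g_k\). Given \(k\), let
\(f\in\Fcal_0\) take independent values \(\pm1\) on the cells, with mean
\(\bar g_k^h\).

As \(h\to0\), the nodes lie in distinct cells with probability tending to one,
and \(\bar g_k^h\to\bar g_k\) in \(L^2\). The joint law of \(k\) and
\((X_i,f(X_i))_{i\le n}\) therefore converges in total variation to the law in
Step~1. Moreover,
\[
\E(f-\bar g_k,\varphi_j)^2\le h^2+\E\|\bar g_k^h-\bar g_k\|_2^2
\longrightarrow0.
\]
Since \(\|f-\bar g_k\|_2\le2\) and \(\lambda_j\to\infty\), \eqref{eq:energy}
gives \(\E\|S(f-\bar g_k)\|_a\to0\). Finally,
\[
E_{\widehat k}-E_\ast\ge\|u_{\widehat k}-u_k\|_a-2\|S(f-g_k)\|_a.
\]
The worst-case expected regret of every rule is thus at least the right-hand
side of \eqref{eq:noisy_loss}, less \(o(1/n)\). Let \(D\to\infty\) and then
\(\delta\to0\).
\end{proof}

\begin{corollary}[Iterated-logarithm law]
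\label{cor:constant}
Let \(d=2\). As \(\min\{n,K\}\to\infty\), with no relation imposed between
\(n\) and \(K\),
\[
\Rcal^{\rm MC}(n,K)
\sim
\Bigl(\frac{W}{2\pi}\,\frac{\min\{\log\log K,\ \log n\}}{n}\Bigr)^{1/2}.
\]
\end{corollary}

\begin{proof}
In two dimensions, \(D/\lambda_D\) is bounded and \(T_D\to\infty\). Apply
Proposition~\ref{prop:entropy} with \(n_0=\lfloor(1-\delta)n\rfloor\), let
\(D\to\infty\), and then let \(\delta\to0\). The resulting bound matches
Proposition~\ref{prop:sharp_lower}, and \eqref{eq:trace} gives the formula.
\end{proof}

\subsection{Suboptimality of monitor and Ritz minimization}

Let \(\widehat J(u):=\frac12a(u,u)-\widehat\ell(u)\) be the Ritz functional
with sampled load.

\begin{proposition}[Score minimization incurs the factor \(2\)]
\label{prop:monitor}
Let \(d=2\) and \(\delta\in(0,1)\). If \(\min\{n,K\}\) is large enough, there
exist an archive and a load in \(\Fcal_0\) for which
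\[
\E\bigl[E_{\widehat k}-E_\ast\bigr]\ge(2-\delta)\sqrt{T_D/n}
\]
whenever \(\widehat k\) minimizes one of the following scores:
\begin{enumerate}
\item \(\widehat J(u_k)\);
\item \(\widehat\eta_{m,k}\), on any space \(V_m\) containing
\(\varphi_1,\ldots,\varphi_D\);
\item \(\widehat\eta_{m,k}\), at any sufficiently fine level of a given nested
hierarchy with dense union in \(V_0\).
\end{enumerate}
\end{proposition}

\begin{proof}
Set \(\theta:=\delta/16\), \(D_0:=\lfloor D/\log D\rfloor\), and
\(\beta^2:=T_{D_0}/n\), so that \(\beta^2\sim T_D/n\). Let \(\mathcal N\) be a
\(\theta\)-net of the energy unit sphere of
\(V:=\operatorname{span}\{\varphi_1,\ldots,\varphi_{D_0}\}\), with at most
\((3/\theta)^{D_0}\) points. Take the archive
\[
\{0\}\cup\{rv:v\in\mathcal N\},
\qquad
r:=2(1-3\theta)\beta.
\]
For large \(D\), it has at most \(K\) elements. Choose \(D_1\ge D\) with
\(\lambda_{D_1}^{-1/2}\le\theta\beta\). Lyapunov's convexity theorem provides a
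load with values \(\pm1\) that is orthogonal to
\(\varphi_1,\ldots,\varphi_{D_1}\). For this load, \(\|Sf\|_a\le\theta\beta\).

Let \(\widehat u\in V\) solve \(a(\widehat u,v)=\widehat\ell(v)\) on \(V\). Then
\[
\|\widehat u\|_a^2=\frac1{n^2}\sum_{i,i'}f(X_i)f(X_{i'})\Gamma(X_i,X_{i'}),
\qquad
\Gamma(x,x'):=\sum_{j\le D_0}\frac{\varphi_j(x)\varphi_j(x')}{\lambda_j}.
\]
The diagonal part has mean \(\beta^2\). By \eqref{eq:pointwise}, its variance
is at most \(CD_0T_{D_0}/n^3\). By the orthogonality of \(f\), the off-diagonal
part has mean zero and variance at most
\(2n^{-2}\sum_{j\le D_0}\lambda_j^{-2}\). Both variances are \(o(\beta^4)\).
Thus \(\|\widehat u\|_a\ge(1-\theta)\beta\) with probability \(1-o(1)\).

On this event, some \(v\in\mathcal N\) satisfies
\(\widehat\ell(v)=a(\widehat u,v)\ge(1-2\theta)\beta>r/2\). Hence
\(\widehat J(rv)<0=\widehat J(0)\). The selected checkpoint then has norm \(r\),
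and its regret is at least \(r-2\theta\beta=(2-\delta/2)\beta\). This proves
the first case, with room to spare.

Expanding \eqref{eq:sampled_monitor} shows that
\(\widehat\eta_{m,k}^2-2\widehat J(P_mu_k)\) does not depend on \(k\). In the
second case, \(P_mu_k=u_k\). In the third,
\(\widehat J(P_mu_k)\to\widehat J(u_k)\) in probability as \(m\to\infty\),
because \(\E|\widehat\ell(v)|\le\|v\|_2\). The strict inequality above then
persists outside an event of arbitrarily small probability.
\end{proof}

On the span of the first \(D\) eigenfunctions, this example has
\(\varepsilon_m\le\theta\beta\) and \(\E\tau_m\le\sqrt{T_D/n}\). Ordinary Monte
Carlo error therefore attains the factor \(2\) in \eqref{eq:source}
asymptotically.

\section{Discussion and outlook}
\label{sec:discussion}

Corollary~\ref{cor:order} identifies when selection needs fewer load values
than solution. With deterministic quadrature, the worst-case regret for two
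checkpoints already has the order \(n^{-s/d}\) obtained by solving the equation
with an interpolated load. With random nodes, selection is cheaper for
\(d\ge2\). For bounded loads and large \(K\le2^n\), regret \(\epsilon\) costs on
the order of \(\epsilon^{-2}\log\log K\) evaluations in two dimensions and
\(\epsilon^{-2}(\log K)^{1/3}\) in three. Solving to the same accuracy costs
\(\epsilon^{-2}\log(1/\epsilon)\) and \(\epsilon^{-3}\) evaluations,
respectively. Dense logging thus adds very little sampling cost in the plane.

The results are worst-case statements about scalar Dirichlet problems. The
upper bounds assume that the bilinear form is evaluated exactly, whereas the
lower bounds hold even with this advantage. By Remark~\ref{rem:neural}, the
minimax lower bounds apply to neural archives, but we do not claim that a
particular optimizer generates those archives. The convergence in
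Corollary~\ref{cor:constant} is slow. For archives of practical size, the
relevant statements are the nonasymptotic bounds of
Propositions~\ref{prop:rule} and~\ref{prop:entropy}.

Two questions remain open here. The rule attaining \(\sqrt2\) comes from a
minimax theorem, and the explicit rule \eqref{eq:rule} is proved optimal only
in order, so an efficient rule with the exact constant is still missing. We
have also not determined the constant for adaptively chosen nodes or for
\(d\ge3\). In the latter case the two spectral terms in
\eqref{eq:entropy_bound} have the same order, and the modes near index
\(\log K\) contribute to the leading term.

\end{document}
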